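\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\round}{\operatorname{round}}
\newcommand{\tn}[1]{\|#1\|_{\mathbb{T}}}

\title{Can a Sum of ReLUs Be Learned at Its Own Width?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sum of $N$ ReLUs on $\R^d$ can be learned from Gaussian examples in polynomial time, but the known algorithms return a wider network: $N+2$ neurons if negative output weights are allowed, and $N+\min\{N,d\}$ if they are not. We show that the extra neurons are computationally necessary. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner achieves width $N+1$, or width $(2-\delta)N$ with nonnegative output weights, even with exact labels and queries. Random teachers are hard as well. If worst-case lattice problems are hard, then widths $N+1$ and $N+(1-\delta)d$, respectively, are out of reach for teachers with $N\gg d\log d$ independent Gaussian neurons stored to $O(\log d)$ bits. In particular, polynomial-time proper learning is impossible under either assumption.
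\end{abstract}

\section{Introduction}

Sums of ReLUs under Gaussian inputs are a standard test case for the theory of neural network training. A teacher $f(x)=\sum_{i=1}^N\relu(w_i^\top x)$ labels inputs $x\sim\mathcal N(0,I_d)$, and a learner must approximate $f$ to error $\eps$. \citet{dkkz2020} gave a \emph{proper} learner, one whose output is again a sum of $N$ ReLUs, running in time $\poly(d/\eps)+(N/\eps)^{O(N^2)}$. Faster algorithms gave up properness \citep{dk2020,dk2024}. Polynomial time was reached recently by \citet{ddwz2026}, whose hypothesis can be written with $N+2$ neurons, and by \citet{zheng2026}, whose hypothesis has $N+\min\{N,d\}$. Two additional neurons also appear in the algorithm of \citet{atv2021} for non-degenerate teachers with $N>d$.

These results leave the proper problem undecided. For which $M$ can a polynomial-time algorithm find a student with
\begin{equation}\label{eq:learn}
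g(x)=\sum_{j=1}^{M}c_j\,\relu(v_j^\top x),\qquad \E\,(g(x)-f(x))^2\le\eps^2\,?
\end{equation}
A solution with $M=N$ always exists, so any need for more width is purely computational. All networks in this paper are bias-free.

Our starting point is the work of \citet{mk2026} on skip connections. They show that a non-degenerate ReLU layer absorbs a skip at equal width only by flipping a subset of neurons whose weights cancel it, and that each additional neuron contributes at most one rank-one correction. The second step follows a count of \citet{gm2026}. We read their subset condition as a search problem. A learner can find the teacher's neurons up to sign, and so knows $f$ as a network plus a linear skip. To become proper it has to absorb that skip, and we show that it cannot find the subset.

\paragraph{Relation to known hardness results.}
NP-hardness of training is classical when the inputs are chosen by an adversary \citep{br1992,gkmr2021}. The hardness result of \citet{dv2020} for random weights also chooses the input distribution. For Gaussian inputs there are correlational query lower bounds \citep{dkkz2020} and cryptographic lower bounds \citep{cgkm2022,lzz2024}. These use specially built teachers with negative output weights or a second hidden layer. They apply whatever the form of the hypothesis, so the cryptographic ones cannot extend to a class that is learnable in polynomial time. Our separation is of the kind that \citet{pv1988} found for $k$-term DNF, with the input distribution now fixed. \citet{garg2022} showed that efficiency can force larger models on tasks constructed for the purpose. To our knowledge, no hardness result was known for learning sums of ReLUs from Gaussian inputs in the realizable setting.

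\paragraph{Contributions.}
We prove an approximate and algorithmic form of the absorption condition, with no bound on the student's weights (Proposition~\ref{prop:decode}). From it we derive NP-hardness for worst-case teachers (Theorem~\ref{thm:np}) and lattice hardness for random teachers (Theorem~\ref{thm:random} and Proposition~\ref{prop:noise}). The table compares these bounds with the known algorithms; $\delta>0$ is an arbitrary constant.
\begin{center}
\begin{tabular}{lccc}
\hline
Output weights & Achievable (known) & Hard, worst case & Hard, random teacher\\
\hline
any sign & $N+2$ & $N+1$ & $N+1$\\
nonnegative & $N+\min\{N,d\}$ & $(2-\delta)N$ & $N+(1-\delta)d$\\
\hline
\end{tabular}
\end{center}
The appendices contain all proofs.

\section{Setup}

For a function $F$ on $\R^d$ we write $\|F\|=(\E F(x)^2)^{1/2}$ with $x\sim\mathcal N(0,I_d)$. A \emph{network of width $M$} is a sum of at most $M$ neurons $c_j\relu(v_j^\top x)$ with unit \emph{directions} $v_j$ and real coefficients $c_j$. It is \emph{positive} if every $c_j\ge0$. The \emph{mass} of a set of neurons is the sum of their coefficients. We write $\sin(u,v)$ for the sine of the angle between two vectors. For unit vectors it equals $\|uu^\top-vv^\top\|_F/\sqrt2$, so it is a metric on lines, and distances between directions always refer to it. A coordinate of a vector is \emph{Boolean} if it equals $0$ or $1$.

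\paragraph{Problem setup.}
A \emph{learner of width $M$} receives $d,N,\eps$ and examples $(x,f(x))$ from a positive network $f$ of width $N$ and mass at most $1$. It runs in time $\poly(d,N,1/\eps)$ and, with probability at least $2/3$, returns a network satisfying \eqref{eq:learn}. The learner is \emph{positive} if its output is. It may read polynomially many bits of each real number, and it outputs rational weights, which need not be normalized. Our reductions use the learner as a black box, so a learner in a real-arithmetic model would solve the same hard problems in that model.

\paragraph{Residual form.}
Let $W\in\R^{d\times N}$ have columns $w_i$, and let $z\in\R^N$. Because $\relu(t)-\relu(-t)=t$,
\begin{equation}\label{eq:fz}
f_z(x):=\sum_{i=1}^N\Bigl[z_i\relu(w_i^\top x)+(1-z_i)\relu(-w_i^\top x)\Bigr]
=\sum_{i=1}^N\relu(-w_i^\top x)+(Wz)^\top x .
\end{equation}
Hence $\|f_z-f_{z'}\|=\|W(z-z')\|_2$. For $s\in\{0,1\}^N$ the function $f_s$ is a positive network of width $N$, and we call $(W,b)$ with $b=Ws$ a \emph{residual form} of it. A residual form suffices to generate examples and answer queries. It conceals only the orientations $s$.

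\paragraph{The achievable widths.}
The algorithm of \citet[Theorem~1.3]{ddwz2026} returns a linear function plus a combination of at most $N$ terms $|v_i^\top x|$. Substituting $|t|=2\relu(t)-t$, and spending two neurons on the linear part, gives width $N+2$. Their axes $v_i$ approximate every teacher neuron of appreciable mass, so one can instead fit nonnegative coefficients to both orientations of each axis. The result has the form \eqref{eq:fz} with $z\in[0,1]^N$. A vertex of $\{z'\in[0,1]^N:Wz'=Wz\}$ has at most $\min\{N,d\}$ non-Boolean coordinates, which gives a positive network of the width obtained by \citet{zheng2026}.

\section{Narrow students: reading off the flips}\label{sec:decode}

Both reductions use the fact that an accurate narrow student reveals a nearly Boolean solution of $Wz\approx b$.

\begin{proposition}[Decoding]\label{prop:decode}
Let $L\ge\max\{N,100\}$ and $0<\eta\le1$ be rational, and put $\eps=(\eta/L^6)^6$. Suppose that $W$ is rational, $1\le\|w_i\|_2\le L$, and $\sin(w_i,w_j)\ge1/L$ for $i\ne j$. Let $g$ be a network with $\|g-f_s\|\le\eps$ for some $s\in\{0,1\}^N$. In each case below, a polynomial-time algorithm given only $W,L,\eta,g$ finds $z$ with
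\[
\|W(z-s)\|_2\le\eta
\]
and the stated additional property.
\begin{enumerate}
\item[(i)] If $g$ has width $N+1$, then at most one coordinate of $z$ is non-Boolean.
\item[(ii)] If $g$ is positive of width $N+r\le2N$, then $z\in[0,1]^N$ and at most $r$ coordinates of $z$ are non-Boolean.
\end{enumerate}
\end{proposition}

For $\eps=0$ this is a scalar version of the argument of \citet{mk2026}. With $\eps>0$, the spare neuron in (i) could sit beside another neuron, the two carrying huge coefficients of opposite signs. The proof shows that such a pair still produces a linear term along only one teacher direction.

\section{Worst-case teachers: NP-hardness}\label{sec:np}

\begin{theorem}[Worst-case teachers]\label{thm:np}
Fix $\delta\in(0,1)$. Unless $\mathrm{NP}=\mathrm{RP}$, there is no learner of width $N+1$ and no positive learner of width $(2-\delta)N$. This remains true if the learner is given a residual form of the teacher, and in particular if it may make queries.
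\end{theorem}

Thus, if $\mathrm{NP}\neq\mathrm{RP}$, neither the additive constant in $N+2$ nor the factor in $2N$ can be lowered.

\paragraph{Where the factor two comes from.}
A positive student pays one extra neuron for each fractional coordinate of $z$. We therefore need a linear system that either has a Boolean solution or forces almost every coordinate to be fractional. We take the linear relaxation of Label Cover and add a variable for the probability of every \emph{set} of labels at a vertex. If a constant fraction of these variables are Boolean, then the vertex has only a constant number of likely labels. This is enough to satisfy a constant fraction of its edges.

\section{Random teachers: hardness from lattices}\label{sec:random}

The teachers of Theorem~\ref{thm:np} encode constraint systems. The same obstruction is present when the weights are drawn independently. Throughout this section $N=N(d)$ is efficiently computable, with
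\[
N\le d^{O(1)},\qquad N/(d\log d)\to\infty .
\]
The \emph{lattice assumption} states that no randomized polynomial-time algorithm approximates the Shortest Independent Vectors Problem (SIVP) within a polynomial factor in the worst case. An algorithm \emph{succeeds noticeably} if its success probability, over the teacher and all other randomness, is at least $d^{-O(1)}$ for all large $d$.

\begin{theorem}[Random teachers, exact labels]\label{thm:random}
Fix $\delta\in(0,1)$ and an integer $c\ge4\lceil1/\delta\rceil+5$, and put $\sigma=N^c$. Let $f(x)=\sum_{i=1}^N\relu(w_i^\top x)$, where all entries of the $w_i$ are independent copies of $\round(\sigma Z)$ with $Z\sim\mathcal N(0,1)$. Under the lattice assumption there is a constant $C$ such that no polynomial-time algorithm succeeds noticeably in finding a network $g$ with $\|g-f\|\le N^{-C}$ that either
\begin{enumerate}
\item[(i)] has width $N+1$, or
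\item[(ii)] is positive of width $N+(1-\delta)d$.
\end{enumerate}
This holds with exact examples and queries, and even if the algorithm is given the residual form of $f$ whose columns are the $w_i$ with independent uniform signs.
\end{theorem}

The weights here are Gaussians stored to $O(\log d)$ bits. Rescaling the teacher to mass at most $1$ changes only $C$. For part (i), rounding can be traded for a small amount of label noise, which gives the usual teacher--student model.

\begin{proposition}[Gaussian teachers, noisy labels]\label{prop:noise}
Let $w_1,\dots,w_N\sim\mathcal N(0,I_d)$ be independent, and let each label carry independent $\mathcal N(0,\tau^2)$ noise, for a given $\tau\ge d^{-O(1)}$. Under the lattice assumption there is an absolute constant $C$ such that no polynomial-time algorithm succeeds noticeably in finding, from examples, a network $g$ of width $N+1$ with $\|g-f\|\le N^{-C}$.
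\end{proposition}

\paragraph{Where the lattice comes from.}
The skip $b=Ws$ carries $O(d\log d)$ bits, while $s$ carries $N$. A student that absorbs the skip therefore almost never does so with the teacher's own orientations, and $z-s$ is a short nonzero approximate relation among the columns of $W$. Finding short \emph{integer} relations is as hard as worst-case lattice problems \citep{ajtai1996,mr2007}; \citet{vv2025} carried this to Gaussian matrices in their work on the symmetric perceptron. The additional difficulty here is that $z$ has up to $(1-\delta)d$ real coordinates, at positions chosen by the student. We show that these are forced to lie near rationals with a small common denominator (Lemma~\ref{lem:lcd}).

\section{Discussion}

\paragraph{The role of width.}
The benefit of overparameterization is often explained through the loss landscape. For example, \citet{ss2018} found that spurious local minima become much rarer when a student has one or two spare neurons. Our results cover every polynomial-time training procedure, whatever its initialization, loss or optimizer. They also cover training a wide student and then pruning or distilling it, since a residual form is already an exact network of width $N+2$.

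\paragraph{The role of accuracy.}
The accuracy in our theorems has to decrease polynomially with $N$. Given an accurate positive student of mass $O(1)$, sampling $N$ of its neurons in proportion to their coefficients gives a proper student with error $O(N^{-1/2})$. Our exponents are far larger than $1/2$, and we have not tried to optimize them.

\paragraph{Open problems.}
For a random teacher with $N\le d$, the orientations follow from solving $Ws=b$. We do not know where hardness begins between $d$ and $d\log d$. Unrounded Gaussian weights with exact labels are also not covered, because $b$ then determines $s$. Finally, a student with biases can imitate a linear function using one neuron that is almost always active, so the threshold for such students needs a separate analysis.

\appendix

\section{Proofs for Section~\ref{sec:decode}}

\subsection{Isolating neurons}

We take a second difference along a short random segment and discard the segments that cross unwanted hyperplanes. \citet[Section~4.3]{ly2026} use this device to bound the weight of positive neurons far from all negative ones. We need a two-sided form.

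\begin{lemma}\label{lem:mask}
Let $F=\sum_jc_j\relu(v_j^\top x)$ be a network, $B$ a set of at most $M$ unit vectors, and $0<h\le1$. Put $\theta_j=\min_{u\in B}\sin(u,v_j)$. There are $\kappa_j\in[0,1]$ with
\[
\Bigl|\sum_jc_j\kappa_j\Bigr|\le 20\|F\|/h^2,
\]
such that $\kappa_j=0$ if $\theta_j=0$, and $\kappa_j\ge1-4Mh/\theta_j$ otherwise.
\end{lemma}

\begin{proof}
Let $x,e$ be independent standard Gaussian vectors and set $\Delta F=F(x+he)+F(x-he)-2F(x)$. By homogeneity, $\E|\Delta F|\le(2\sqrt{1+h^2}+2)\|F\|\le5\|F\|$. For the single neuron $\relu(v^\top x)$ this difference is
\[
\Delta_v=\relu\bigl(h|v^\top e|-|v^\top x|\bigr).
\]
It vanishes outside the event $C_v=\{|v^\top x|<h|v^\top e|\}$, and its mean is $\mu=\sqrt{2/\pi}\,(\sqrt{1+h^2}-1)\ge h^2/4$.

Given $e$ and $v^\top x$, the variable $u^\top x$ is Gaussian with standard deviation $\sin(u,v)$. So $C_u$ has conditional probability at most $h|u^\top e|/\sin(u,v)$. Also $\E[\Delta_v\mid e]\le h^2(v^\top e)^2/\sqrt{2\pi}$, and $\E[(v^\top e)^2|u^\top e|]\le\E|Z|^3<2$ by H\"older's inequality. Hence
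\[
\E[\Delta_v\mathbf 1_{C_u}]\le h^3/\sin(u,v).
\]
Let $\mathcal E$ be the event that no $C_u$ with $u\in B$ occurs, and put $\kappa_j=\E[\Delta_{v_j}\mathbf 1_{\mathcal E}]/\mu$. The claims about $\kappa_j$ follow from a union bound, and $\sum_jc_j\kappa_j=\E[\mathbf 1_{\mathcal E}\,\Delta F]/\mu$.
\end{proof}

\begin{corollary}\label{cor:far}
Let $F$ be a positive network, $G$ any network of width $M$, and $0<\rho\le1$. The neurons of $F$ at distance more than $\rho$ from every direction of $G$ have mass at most $2560M^2\|F-G\|/\rho^2$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:mask} to $F-G$, with $B$ the directions of $G$ and $h=\rho/(8M)$. The neurons of $G$ drop out, all remaining terms are nonnegative, and the distant neurons have $\kappa_j\ge1/2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:decode}}

Put $\rho=\eta/L^6$, so that $\eps=\rho^6$. Write $w_i=a_iu_i$ with $a_i=\|w_i\|_2$. Both networks have width at most $2L$, so the bound of Corollary~\ref{cor:far} is at most $10240L^2\rho^4\le\rho^3$. Take $F=f_s$ there. Since $a_i\ge1$, \emph{every $u_i$ has a neuron of $g$ within distance $\rho$}. These $N$ neighborhoods are disjoint.

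\paragraph{Matching masses.}
Let $\tilde g$ have width $2N$ and satisfy $\|\tilde g-f_s\|\le2\rho^3$. Call a nonempty set $J$ of its neurons an \emph{isolated cluster at $u_i$} if they lie within $\rho$ of $u_i$, their coefficients have a common sign, and all other neurons of $\tilde g$ are at distance at least $1/(2L)$ from $u_i$. Let $m$ be the mass of such a cluster.

Apply Lemma~\ref{lem:mask} to $\tilde g-f_s$ with $h=\rho$, taking for $B$ the directions of all neurons other than those of $J$ and the $i$-th teacher neuron. Then $|B|\le3L$, and the remaining neurons are at distance at least $1/(3L)$ from $B$. We obtain $|\kappa m-\kappa'a_i|\le40\rho$ for some $\kappa,\kappa'\in[1-36L^2\rho,1]$. Therefore
\[
|m-a_i|\le2(40\rho+36L^3\rho)\le L^4\rho,
\]
and in particular $m>0$.

Let $z_i\in[0,1]$ be the fraction of $m$ carried by directions $v$ with $v^\top u_i>0$. It is Boolean if $|J|=1$. Each direction in $J$ is within Euclidean distance $2\rho$ of $u_i$ or $-u_i$, and $\relu$ is $1$-Lipschitz. So replacing $J$ by the $i$-th bracket in \eqref{eq:fz} changes the function, in norm, by at most
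\begin{equation}\label{eq:snap}
2\rho m+|m-a_i|\le2L^4\rho .
\end{equation}

\paragraph{Case (ii).}
Delete the neurons of $g$ at distance more than $\rho$ from all $u_i$. By Corollary~\ref{cor:far} with $F=g$, their mass is at most $\rho^3$, so the remaining network $\tilde g$ satisfies $\|\tilde g-f_s\|\le2\rho^3$. It consists of $N$ isolated clusters, and at most $r$ of them contain more than one neuron. Define $z$ as above. By \eqref{eq:snap},
\[
\|W(z-s)\|_2=\|f_z-f_s\|\le2L^5\rho+2\rho^3\le\eta/2 .
\]

\paragraph{Case (i).}
Number the neurons of $g$ as $(c_i,v_i)$, $0\le i\le N$, so that $\sin(v_i,u_i)\le\rho$ for $i\ge1$. If there are only $N$, take $c_0=0$ and any $v_0$. Let $u_j$ be a teacher direction closest to $v_0$. For $i\ne j$ we have $\sin(v_0,u_i)\ge1/(2L)$, so neuron $i$ alone is an isolated cluster. This defines a Boolean $z_i$ for every $i\ne j$.

Put $y=\sum_{i\ne j}(z_i-s_i)w_i$ and $u=(2s_j-1)u_j$. By \eqref{eq:snap}, the function
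\[
G(x)=c_0\relu(v_0^\top x)+c_j\relu(v_j^\top x)-a_j\relu(u^\top x)+y^\top x
\]
has $\|G\|\le3L^5\rho$. Consider the moments
\[
\ell(F)=2\,\E[F(x)x],\qquad Q(F)=\sqrt{2\pi}\;\E[F(x)(xx^\top-I_d)].
\]
Cauchy--Schwarz gives $\|\ell(F)\|_2\le2\|F\|$ and $\|Q(F)\|_{\mathrm{op}}\le4\|F\|$. For $\relu(v^\top x)$ with $v$ a unit vector these moments are $v$ and $vv^\top$. For $y^\top x$ they are $2y$ and $0$. With $P$ the orthogonal projection onto $v_j^\perp$, we get
\[
PQ(G)=c_0Pv_0v_0^\top-a_jPuu^\top,\qquad P\ell(G)=c_0Pv_0-a_jPu+2Py .
\]
Since $\|a_jPu\|_2\le L\rho$, the first identity gives $\|c_0Pv_0\|_2\le12L^5\rho+L\rho$, however large $c_0$ is. The second then gives $\|Py\|_2\le9L^5\rho+L\rho$. As $\|y\|_2\le L^2$, the distance from $y$ to the line $\R w_j$ is at most $\|Py\|_2+L^2\rho\le10L^5\rho$. Thus some real value of $z_j$ achieves $\|W(z-s)\|_2\le10L^5\rho$.

To find a suitable value, put $b'=\frac12(\ell(g)+\sum_iw_i)$. By \eqref{eq:fz}, $\|b'-Ws\|_2\le\eps$. Choosing $z_j$ to minimize $\|Wz-b'\|_2$ gives $\|W(z-s)\|_2\le10L^5\rho+2\eps\le\eta/2$.

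\medskip
In both cases the clusters and the Boolean coordinates are found by exact rational comparisons. The other coordinates are computed to precision $\eta/(2L^2)$, staying in $[0,1]$ in case (ii). This costs at most a further $\eta/2$. \qed

\section{Proof of Theorem~\ref{thm:np}}

A Label Cover instance consists of a bipartite graph $(U,V,E)$ without isolated vertices, an alphabet $\Sigma$, and maps $\pi_e:\Sigma\to\Sigma$ for $e\in E$. A labeling of the vertices satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to that of $v$. We use the following consequence of the PCP theorem and parallel repetition \citep{almss1998,raz1998,feige1998}. For every $\gamma>0$ there is a finite $\Sigma$ for which it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than a fraction $\gamma$ of the edges, even when all vertices of $U$ have the same degree.

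Put $k_0=\log_2(8/\delta)$ and fix $\gamma<\delta/(32k_0)$; in particular $\gamma<1/2$. Fix a positive rational $\eta\le\min\{1/(6|\Sigma|),1/(4k_0)\}$. Taking two disjoint copies of the instance, we may assume that no vertex meets more than half of the edges.

\subsection{The linear system}

Let $T=\lceil2|\Sigma|(|U|+|V|)/\delta\rceil$. Introduce variables $p_{v,a}$ for $v\in U\cup V$ and $a\in\Sigma$, and variables $y_{u,S,t}$ for $u\in U$, $S\subseteq\Sigma$ and $1\le t\le T$. Impose
\begin{align}
\sum_{a\in\Sigma}p_{v,a}&=1 &&(v\in U\cup V),\label{eq:lc1}\\
\sum_{a\in\pi_e^{-1}(a')}p_{u,a}-p_{v,a'}&=0 &&(e=(u,v)\in E,\ a'\in\Sigma),\label{eq:lc2}\\
\sum_{a\in S}p_{u,a}-y_{u,S,t}&=0 &&(u\in U,\ S\subseteq\Sigma,\ 1\le t\le T).\label{eq:lc3}
\end{align}
Write this system as $Wz=b$, with $N$ variables and $d$ equations. Both numbers are polynomial in the size of the instance, and at most $\delta N/2$ of the variables are $p$-variables. A satisfying labeling gives a Boolean solution.

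The entries of $W$ lie in $\{0,\pm1\}$, and its columns have distinct nonempty supports. Indeed, each $y$-column occupies a single row of \eqref{eq:lc3}, a different one for each column. The rows \eqref{eq:lc1} separate $p$-columns from $y$-columns and from $p$-columns of other vertices. Two labels of one vertex are separated by \eqref{eq:lc3} on $U$ and by \eqref{eq:lc2} on $V$. The Gram determinant of two columns is therefore a positive integer, so $\sin(w_i,w_j)\ge1/d$. Proposition~\ref{prop:decode} applies with $L=\max\{N,d,100\}$.

\begin{lemma}\label{lem:sound}
Suppose $\|Wz-b\|_2\le\eta$ and either (i) at most one coordinate of $z$ is non-Boolean, or (ii) $z\in[0,1]^N$ and at least $\delta N$ coordinates are Boolean. Then some labeling satisfies more than a fraction $\gamma$ of the edges.
\end{lemma}

\begin{proof}
(i) An equation involving only Boolean coordinates holds exactly, because $\eta<1$. So \eqref{eq:lc1} assigns a unique label to all vertices but at most one. By \eqref{eq:lc2}, every edge avoiding that vertex is satisfied, and these are at least half of the edges.

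(ii) At least a fraction $\delta/2$ of the $y$-variables are Boolean. Call $u\in U$ \emph{sharp} if at least a fraction $\delta/4$ of its $y$-variables are Boolean. At least a fraction $\delta/4$ of $U$ is then sharp.

Fix a sharp $u$ and let $A=\{a:p_{u,a}>2\eta\}$. If $y_{u,S,t}=0$, then $\sum_{a\in S}p_{u,a}\le\eta$, so $S\cap A=\emptyset$. If $y_{u,S,t}=1$, then $\sum_{a\notin S}p_{u,a}\le2\eta$, so $A\subseteq S$. At most a fraction $2^{1-|A|}$ of all sets $S$ have one of these properties. Hence $|A|\le k_0$. The labels in $A$ carry total weight at least $1-\eta-2\eta|\Sigma|\ge1/2$, so some label $a_u$ has $p_{u,a_u}\ge1/(2k_0)$.

Give each sharp $u$ the label $a_u$, and label the rest of $U$ arbitrarily. Give each $v\in V$ a random label, with probabilities proportional to $p_{v,\cdot}$. For an edge $e=(u,v)$ with $u$ sharp, \eqref{eq:lc2} gives $p_{v,\pi_e(a_u)}\ge1/(4k_0)$, while $\sum_ap_{v,a}\le2$. So $e$ is satisfied with probability at least $1/(8k_0)$. By regularity on $U$, the expected fraction of satisfied edges is at least $\delta/(32k_0)>\gamma$.
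\end{proof}

\subsection{The reduction}

Given an instance, form $f(x)=\sum_i\relu(-w_i^\top x)+b^\top x$. Run the learner on $f/(NL)$ with accuracy $(\eta/L^6)^6/(NL)$, stopping it at its time bound. Rescale its output and apply the algorithm of Proposition~\ref{prop:decode}. Accept if and only if this produces a vector $z$ satisfying the hypothesis of Lemma~\ref{lem:sound}, which can be checked directly.

If the instance is satisfiable, then $b=Ws$ for a Boolean $s$, so $f/(NL)$ is a positive network of width $N$ and mass at most $1$. The learner succeeds with probability at least $2/3$. Proposition~\ref{prop:decode}, with $r=\lfloor(1-\delta)N\rfloor$ in the positive case, then makes us accept. Sampling the Gaussian inputs from finitely many random bits changes this probability negligibly. If no labeling satisfies more than a fraction $\gamma$ of the edges, Lemma~\ref{lem:sound} shows that we never accept. Either learner therefore gives $\mathrm{NP}=\mathrm{RP}$. \qed

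\section{Proofs for Section~\ref{sec:random}}

Throughout, $d$ is large. We write $\tn{t}$ for the distance from $t$ to the nearest integer, maximized over coordinates when $t$ is a vector. A matrix $W$ is \emph{typical} if its entries have magnitude at most $\sigma\sqrt d$, its columns have norm at least $\sigma$, and $\sin(w_i,w_j)\ge1/2$ for $i\ne j$. By Gaussian tail bounds, a matrix with independent entries distributed as $\sigma Z$, or as $\round(\sigma Z)$, is typical with probability $1-2^{-\Omega(d)}$. Typical matrices satisfy the norm and angle conditions of Proposition~\ref{prop:decode} with $L=\sigma d$.

The probabilities of $X=\round(\sigma Z)$ are the values at the integers of the density of $\sigma Z$ convolved with $\mathbf 1_{[-1/2,1/2]}$. Poisson summation therefore gives
\begin{equation}\label{eq:char}
\bigl|\E e^{2\pi\mathrm i\theta X}\bigr|\le\sum_{n\in\Z}e^{-2\pi^2\sigma^2(\theta+n)^2}\le3e^{-19\sigma^2\tn{\theta}^2}.
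\end{equation}

We use the following theorem of \citet{mr2007}, in the form given by \citet{gpv2008}. Let $n$, $\beta$ and $q$ be polynomially bounded in $d$, with $q$ prime and $q\ge\beta\cdot\omega(\sqrt{d\log d})$. The \emph{short integer solution} problem (SIS) asks, given a uniform matrix in $\Z_q^{d\times n}$, for a nonzero integer vector of Euclidean norm at most $\beta$ in its kernel modulo $q$. A polynomial-time algorithm that succeeds noticeably at SIS yields a randomized polynomial-time algorithm for worst-case SIVP in dimension $d$, with approximation factor $\beta\cdot\tilde O(\sqrt d)$.

\subsection{Small common denominators}

Set
\[
k=\lceil1/\delta\rceil,\qquad D_0=N^{4k},\qquad D_1=(\sigma N^4)^k,\qquad\alpha=\sqrt d/\sigma,
\]
and let $W_K$ denote the columns of $W$ indexed by $K$. It is essential that $D_0$ does not depend on $\sigma$. The next proof sorts vectors by an approximate least common denominator, following the method of \citet{rv2008}.

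\begin{lemma}\label{lem:lcd}
Let $W$ have independent entries distributed as $X$. With probability $1-2^{-\Omega(d)}$ the following holds. For every $K$ with $|K|\le(1-\delta)d$ and every $\lambda\in\R^K$ with $\tn{W_K\lambda}\le1/D_1$, there is an integer $1\le m\le D_0$ with $\tn{m\lambda}\le\alpha$.
\end{lemma}

\begin{proof}
Padding $\lambda$ with zeros, we may take $|K|=r:=\lfloor(1-\delta)d\rfloor$. Since $W$ is an integer matrix, we may regard $\lambda$ as a point of $(\R/\Z)^K$. Let $D(\lambda)$ be the least $m\ge1$ with $\tn{m\lambda}\le\alpha$, truncated at $D_1$. Fix $K$ and an integer $D\in(D_0,D_1]$, and let $\Lambda=\{\lambda:D(\lambda)=D\}$.

\emph{A single point.} Fix $\lambda\in\Lambda$ and let $\xi$ be a row of $W_K$. For $0<|m|<D$, some coordinate of $m\lambda$ is more than $\alpha$ from $\Z$. By independence and \eqref{eq:char}, $|\E e^{2\pi\mathrm im\,\xi^\top\lambda}|\le3e^{-19d}$. The Fej\'er kernel
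\[
\Psi(t)=\sum_{|m|<D}\Bigl(1-\frac{|m|}D\Bigr)e^{2\pi\mathrm imt}
\]
is nonnegative, and it is at least $4D/\pi^2$ for $|t|\le1/(2D)$. For every $t_0$ we have $\E\Psi(\xi^\top\lambda-t_0)\le1+3De^{-19d}$. As $D$ is polynomially bounded, $\xi^\top\lambda$ lies in any given arc of length $1/D$ with probability at most $3/D$. The $d$ rows are independent, so
\begin{equation}\label{eq:ball}
\Pr\bigl[\tn{W_K\lambda}\le3d^2/D\bigr]\le(18d^2/D)^d .
\end{equation}

\emph{A net.} If $D<D_1$, then $\Lambda$ is covered by the $D^r$ cubes of radius $\alpha/D$ centered on the grid of spacing $1/D$. If $D=D_1$, then $(\sigma D)^r$ cubes of that radius cover the whole torus. From each cube that meets $\Lambda$, choose one point of $\Lambda$, independently of $W$. Suppose that $W$ is typical and that $\lambda\in\Lambda$ has $\tn{W_K\lambda}\le1/D_1$. The chosen point $\lambda'$ of its cube then satisfies
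\[
\tn{W_K\lambda'}\le\frac1{D_1}+d\cdot\sigma\sqrt d\cdot\frac{2\alpha}D\le\frac{3d^2}D .
\]

\emph{Union bound.} Sum \eqref{eq:ball} over the chosen points and the at most $N^d$ sets $K$. The total is at most $(18d^2N/D^\delta)^d$ for $D_0<D<D_1$, and at most $(18d^2N\sigma/D_1^\delta)^d$ for $D=D_1$. Both are at most $(18d^2/N^3)^d\le2^{-d}$. There are polynomially many values of $D$, which completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}

Take $\eta=1/D_1$, $L=\sigma d$ and $C=6k(c+4)+36(c+1)$, so that $N^{-C}\le(\eta/L^6)^6$. Let $\beta=N^{4k+3}$, and let $q$ be a prime between $\sigma/(2d)$ and $\sigma/d$. Since $c\ge4k+5$, we have $q\ge\beta d$. Suppose an algorithm as in the theorem succeeds noticeably. We use it to solve SIS with $N+d$ columns.

\paragraph{Embedding.}
Write the SIS matrix as $[A_1\mid A_2]$ with $A_2$ square. With probability at least $1/2$ the block $A_2$ is invertible modulo $q$, and conditionally on this $A=A_2^{-1}A_1$ is uniform. Draw each entry of $W$ from the law of $X$, conditioned on being congruent modulo $q$ to the corresponding entry of $A$. By \eqref{eq:char} and $\sigma/q\ge d$, every residue of $X$ has probability within $3e^{-19d^2}$ of $1/q$. So rejection sampling takes polynomial time, and $W$ is within negligible statistical distance of a matrix with independent entries distributed as $X$. For every $\nu\in\Z^N$,
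\begin{equation}\label{eq:sis}
A_1\nu+A_2(-W\nu)\equiv0\pmod q .
\end{equation}
It therefore suffices to find $\nu\ne0$ with $\|\nu\|_2+\|W\nu\|_2\le\beta$.

Draw $s\in\{0,1\}^N$ uniformly and give the algorithm $(W,Ws)$. Because $X$ is symmetric, the teacher $f_s$ and this residual form have the joint law in the theorem, up to the same negligible distance. Apply Proposition~\ref{prop:decode} to the output. With noticeable probability $W$ is typical, the conclusion of Lemma~\ref{lem:lcd} holds, and we obtain $z$ with $\|W(z-s)\|_2\le\eta$ whose set $K$ of non-Boolean coordinates has size at most $(1-\delta)d$.

\paragraph{The relation is nontrivial.}
Fix a typical $W$ and the algorithm's random choices. Then $z$ is a function of $Ws$, which takes at most $(3N\sigma\sqrt d)^d=2^{O(d\log d)}$ values. For each resulting $z$ with $|K|\le d$, at most $2^d$ vectors $s$ agree with $z$ outside $K$. The probability of such an agreement is thus at most $2^{O(d\log d)-N}$, which is negligible.

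We may therefore assume that $y=z-s$ has a nonzero coordinate outside $K$. All its coordinates outside $K$ lie in $\{0,\pm1\}$. Moreover $\|y\|_\infty\le2Nd$. This is immediate in case (ii). In case (i) with $K=\{j\}$, it follows from $|y_j|\sigma\le\|y_jw_j\|_2\le\eta+N\sigma d$.

\paragraph{Clearing denominators.}
The vector $W_Ky_K$ differs from $Wy$ by an integer vector, so $\tn{W_Ky_K}\le1/D_1$. Lemma~\ref{lem:lcd} provides $1\le m\le D_0$ with $\tn{my}\le\alpha$, and we find such an $m$ by enumeration. Let $\nu=\round(my)$. It agrees with $my$ outside $K$, so $\nu\ne0$. We have $\|\nu\|_\infty\le3NdD_0$ and
\[
\|W\nu\|_\infty\le m\|Wy\|_\infty+\|W_K(\nu-my)_K\|_\infty\le D_0\eta+d\cdot\sigma\sqrt d\cdot\alpha\le1+d^2 .
\]
Hence $\|\nu\|_2+\|W\nu\|_2\le N^3D_0=\beta$. By \eqref{eq:sis} we solve SIS with noticeable probability, contradicting the lattice assumption. \qed

\subsection{Proof of Proposition~\ref{prop:noise}}

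Multiply the teacher, the labels and the student by $\sigma=N^{10}$. Take $\eta=1$, $L=\sigma d$, $\beta=N^8$, and a prime $q$ between $\sigma/(2d)$ and $\sigma/d$, so again $q\ge\beta d$. Choose $C$ with $\sigma N^{-C}\le L^{-36}/2$.

Obtain $A$ as before. Draw each entry of $W$ as $\sigma Z$, conditioned on $\widehat W:=\round(W)$ being congruent to $A$ modulo $q$. Then $W$ is within negligible statistical distance of a Gaussian matrix, and \eqref{eq:sis} holds for $\widehat W$. We keep $d$ binary digits of $W$ after the point. This changes the teacher negligibly in norm, and so changes the law of polynomially many noisy labels negligibly.

Draw $s$ uniformly and round each coordinate of $b=Ws$ to a multiple of $2^{-\lfloor N/(2d)\rfloor}$, obtaining $\tilde b$. Give the learner Gaussian inputs with labels
\[
\sum_i\relu(-w_i^\top x)+\tilde b^\top x+\mathcal N(0,\sigma^2\tau^2).
\]
Each example is within statistical distance $\|b-\tilde b\|_2/(\sigma\tau)$ of an example from $f_s$. This is negligible because $N/(d\log d)\to\infty$. So with noticeable probability $W$ is typical and Proposition~\ref{prop:decode}(i) returns $z$ such that $y=z-s$ has $\|Wy\|_2\le1$.

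Once $W$, the inputs, the noise and the learner's random choices are fixed, $z$ is a function of $\tilde b$, which takes at most $2^{N/2+O(d\log d)}$ values. As before, we may assume that $y$ is nonzero at some Boolean coordinate of $z$, and that $\|y\|_\infty\le2Nd$.

All coordinates of $y$ lie in $\{0,\pm1\}$, except possibly one, $y_j$. Dirichlet's approximation theorem gives $1\le m\le N^5$ with $\tn{my_j}\le N^{-5}$. Then $\nu=\round(my)$ is nonzero and $\|\nu\|_1\le4dN^6$. From
\[
\widehat W\nu=(\widehat W-W)\nu+mWy+(\nu_j-my_j)w_j
\]
we get $\|\widehat W\nu\|_\infty\le4dN^6+N^5+N^5\sqrt d\le5dN^6$. Hence $\|\nu\|_2+\|\widehat W\nu\|_2\le N^8=\beta$, and we again solve SIS with noticeable probability. \qed

\end{document}
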